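# The Exact Cost of Random Sampling for Two-Input Fuzzy Systems with Overlapping Periodic Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fuzzy systems with two periodic inputs, product inference, and Modified Bessel (Matérn) membership functions of order $r>1/2$ and fixed width $\tau$. The data are $N$ noiseless samples at independent uniform points, and the target lies in the unit ball of the associated Sobolev space of mixed smoothness. We prove that the worst-case $L^2$ error, divided by the best error obtainable from $N$ arbitrary linear measurements, converges in probability to a finite constant, which we determine. No method using the same samples has a smaller constant. The constant couples a mean-field equation with a variational problem for rare holes in the sample. It has a phase transition in the width of the concepts: below a critical width it takes the mean-field value, and above it is strictly larger. The critical width is zero for $r=1$ and tends to infinity with $r$.

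*Key words:* Learning theory, Fuzzy system models, Regularization Networks, Mixed smoothness, Random information.

## 1 Introduction

Ferrari-Trecate and Rovatti [5] studied fuzzy systems that place one concept of fixed width on each data point. Their membership functions are products of Modified Bessel ($MB_r$) kernels, so the targets belong to Sobolev spaces of dominating mixed smoothness. Their main result is consistency in Sobolev norms, for inputs that lie on a grid or are drawn at random.

Consistency does not say how much accuracy is lost because the inputs are drawn and not chosen. When the noise variance is fixed, it governs the rate of convergence, and random inputs attain the optimal rate [13]. The position of the inputs matters most when the data are accurate, and this is the case considered here.

With $n$ inputs, the best worst-case $L^2$ error obtainable from $N$ linear measurements has order $N^{-r}(\log N)^{r(n-1)}$. Krieg and Ullrich [10] showed that independent uniform points achieve $N^{-r}(\log N)^{rn}$; see also [7]. Dolbeault, Krieg and Ullrich [4] reached the optimal order with specially selected points. Krieg, Novak and Sonnleitner [8] asked whether the logarithmic loss can be avoided with uniform samples. For isotropic Hilbert–Sobolev spaces, and so for $n=1$, it cannot [9]. Surveys are given in [11, 16].

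The case $n=2$ is critical. An optimal method resolves rectangles of volume $(\log N)^{n-1}/N$, while the largest holes in a random sample have volume $(\log N)/N$. These scales coincide exactly when $n=2$. The error can then depend both on the typical configuration of the sample and on events of probability about $1/N$.

Our main result determines the error in this critical case, for periodic inputs, up to a factor $1+o(1)$. In particular the logarithmic loss is absent. The limiting constant is given by a max–min formula. One side of the formula is the self-consistent equation of Marchenko and Pastur [14], which Sollich [15] used for learning curves. The other side is the least energy of a function trapped in a hole. We show that the holes are irrelevant for some parameters and decisive for others.

The closest phenomena we know of are the outliers of critically sparse random matrices [1, 19] and the ground states among Poisson obstacles [18]. Our sampling matrix does not have independent entries. Tropp's comparison theorem [21] allows dependence, but it controls rare events only through a variance, whereas their exact entropy enters our limit. We use instead a variant of the barrier method [2, 17]. The spectrum is reflected at a small floor, and holes are handled by minimizing the same evolving quadratic form over suitable convex sets.

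Section 2 fixes the setting. Section 3 states and discusses the theorems and gives an example. The proofs are in the Appendices.

## 2 Preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$. We wish to reconstruct $f:\mathbb T^2\to\mathbb R$ from the values $y_i=f(x_i)$, $i=1,\dots,N$.

**Assumption 1.** The points $x_i$ are independent and uniformly distributed on $\mathbb T^2$.

Fix real numbers $r>1/2$ and $\tau>0$, and put

$$w_k=\prod_{l=1}^2(1+4\pi^2\tau^2k_l^2)^r,\qquad G(x)=\sum_{k\in\mathbb Z^2}\frac{e^{2\pi ik\cdot x}}{w_k},\qquad \|f\|_G^2=\sum_k w_k|\hat f_k|^2 .$$

The kernel $G$ is the periodized product of two $MB_r$ functions of width $\tau$, scaled to have integral one. It is positive. Its reproducing kernel Hilbert space $\mathcal H_G$ is the periodic Sobolev space of mixed smoothness $r$.

The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the norm of an operator, and $\lesssim$ hides constants independent of $N$. "With high probability" means with probability tending to one. Since $\sum_m w_m^{-1}w_{k-m}^{-1}\lesssim w_k^{-1}$, the Cauchy–Schwarz inequality gives

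$$\|fg\|_G\lesssim\|f\|_G\|g\|_G,\qquad \|f\|_\infty\lesssim\|f\|_G. \tag{1}$$

Throughout the paper,

$$p=\frac1{2r},\quad B=\frac{\pi p}{\sin \pi p},\quad L=\log N,\quad V=\frac LN,\quad \mu=\mu_N=\Big(\frac{BV}{\pi^2\tau^2}\Big)^{2r},\quad \Lambda(f)=\mu\|f\|_G^2 .$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues $1/w_k$ of $G$.

**Proposition 1.** *As $N\to\infty$, $\lambda_N\sim\mu B^{-2r}$. Moreover $\sum_k(a+\mu w_k)^{-1}\sim Na^{p-1}$, locally uniformly in $a>0$.*

**Proof.** Counting first in $k_1$ and then summing in $k_2$ gives $\#\{k:w_k\le X^{2r}\}\sim X\log X/(\pi\tau)^2$. Hence $\#\{k:\mu w_k\le y^{2r}\}\sim yN/B$, and this count is $\lesssim Ny\log(2+y)$. The first claim follows. The second follows by dominated convergence, since $\int_0^\infty(a+y^{2r})^{-1}dy=Ba^{p-1}$. $\square$

### 2.1 Regularization networks

The Regularization Network $f_{\rho N}$ minimizes $\sum_i(y_i-g(x_i))^2+\rho\|g\|_G^2$ over $g\in\mathcal H_G$. As $\rho\to0$ it becomes the kernel interpolant $I_Nf$, which is an orthogonal projection in $\mathcal H_G$. The worst-case error of $I_N$ on the unit ball is

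$$e_N=\sup\{\|f\|:\ \|f\|_G\le1,\ f(x_1)=\dots=f(x_N)=0\}.$$

No method based on these samples has a smaller worst-case error, because the data cannot distinguish such an $f$ from $-f$. The corresponding quantity for the best $N$ linear measurements is $\sqrt{\lambda_{N+1}}$. Thus $e_N/\sqrt{\lambda_{N+1}}\ge1$ measures the cost of random sampling.

## 3 Fuzzy Interpolation and the Limit Theorem

**Definition 1.** Let $[G_N]_{ij}=G(x_i-x_j)$ and $S_N=N^{-1}\sum_iG(\cdot-x_i)$. The *fuzzy interpolant* is

$$h_N(x)=\frac{\sum_i\beta_iG(x-x_i)}{\sum_iG(x-x_i)},\qquad \beta=NG_N^{-1}\,\mathrm{diag}\{S_N(x_i)\}\,y .$$

This is the estimator of [5] with $\rho=0$ and with the correcting function replaced by $S_N$. Equivalently, $h_N=I_N(S_Nf)/S_N$.

The limit involves a variational problem on the cylinder $\mathbb R\times\mathbb T$. Set

$$\mathcal D(F)=\Big(\frac B{\pi^2}\Big)^{2r}\big\||\partial_1|^r(\tau^{-2}-\partial_2^2)^{r/2}F\big\|^2,\qquad \mathrm{Ent}(\nu)=\int(\nu\log\nu-\nu+1).$$

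For $c>0$ define

$$\kappa(c)=\inf\Big\{\mathcal D(F)+c\int\nu F^2:\ F\in C_c^\infty(\mathbb R\times\mathbb T),\ \|F\|=1,\ 0\le\nu\le1,\ \mathrm{Ent}(\nu)\le1\Big\},$$

and let

$$b(c)=c-c^{1/(1-p)},\qquad E_\infty=\sup_{0<c<1}\min\{b(c),\kappa(c)\}. \tag{2}$$

The number $E_\infty$ is positive. Indeed $\|1-\nu\|^2\le2\,\mathrm{Ent}(\nu)$. The Sobolev embedding in each variable and Hölder's inequality then give $\int(1-\nu)F^2\lesssim\|F\|_4^2\lesssim\mathcal D(F)^{1/(4r)}$, so $\kappa(c)>0$.

**Theorem 1.** *Let $r>1/2$, $\tau>0$, and let Assumption 1 hold. Then both*

$$\frac{e_N}{\sqrt{\lambda_{N+1}}}\qquad\text{and}\qquad \frac{\sup_{\|f\|_G\le1}\|f-h_N\|}{\sqrt{\lambda_{N+1}}}$$

*converge in probability to $C(r,\tau)=B^r/\sqrt{E_\infty}$. Here $\sqrt{\lambda_{N+1}}\sim(\log N/(\pi^2\tau^2N))^r$.*

The upper bound holds in a stable form.

**Theorem 2.** *Under the same assumptions, for every $0<E<E_\infty$ there is $\sigma>0$ such that, with high probability,*

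$$E\|f\|^2\le\Lambda(f)+\frac1{\sigma N}\sum_{i=1}^Nf(x_i)^2\qquad\text{for all }f\in\mathcal H_G. \tag{3}$$

For perturbed data $y_i=f(x_i)+\epsilon_i$ and $\rho=\sigma N\mu$, (3) and Pythagoras' theorem give $E\|f-f_{\rho N}\|^2\le\Lambda(f)+(\sigma N)^{-1}\sum_i\epsilon_i^2$.

The function $b$ has its only maximum at $c_*=(1-p)^{2r-1}$, with value $E_*=pc_*$. Omitting $\kappa$ from (2) would therefore give the *mean-field constant*

$$C_0(r)=B^r\Big(\frac{(2r)^{2r}}{(2r-1)^{2r-1}}\Big)^{1/2},$$

which does not depend on $\tau$. For example, $C_0(1)=\pi$.

**Theorem 3.** *For each $r>1/2$ there is $\tau_c(r)\in[0,\infty)$ such that*

*a. $C(r,\tau)=C_0(r)$ for $\tau<\tau_c(r)$, and $C(r,\tau)>C_0(r)$ for $\tau>\tau_c(r)$;*

*b. $\tau_c(1)=0$, and $\tau_c(r)\to\infty$ as $r\to\infty$.*

Formula (2) can be read as follows. A smooth function can be forced to vanish at the samples by adding spikes, each built from about $\log N$ rectangles of different shapes. The energy of the spikes acts like a penalty $c\int\nu f^2$, where $\nu$ is the relative density of the sample. At energy level $E$, the typical part of the sample fixes $c$ through $b(c)=E$. A depleted density $\nu$ appears at a given place with probability about $N^{-\mathrm{Ent}(\nu)}$, and there are $N^{1+o(1)}$ places. This explains the constraint $\mathrm{Ent}(\nu)\le1$. The cylinder appears because a hole may wrap around the torus.

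**Example.** Let $r=1$, so that $c_*=1/2$, $E_*=1/4$ and $B/\pi^2=1/(2\pi)$. In the plane take $F(x)=e^{-\pi|x|^2/2}$. Let $\nu=0$ on the centered disc of area one, and $\nu=1$ elsewhere. Then

$$\|F\|=1,\qquad\|\partial_1\partial_2F\|^2=\pi^2/4,\qquad\int\nu F^2=1/e,\qquad\mathrm{Ent}(\nu)=1.$$

Approximate $F$ by compactly supported functions, and compose them and $\nu$ with $(x_1,x_2)\mapsto(\varepsilon x_1,x_2/\varepsilon)$. For small $\varepsilon$ they fit on the cylinder, and the term in $\tau^{-2}$ vanishes as $\varepsilon\to0$. Hence, for every $\tau$,

$$\kappa(1/2)\le\frac1{16}+\frac1{2e}<\frac14 . \tag{4}$$

So for $MB_1$ concepts the cost of random sampling always exceeds $\pi$.

## 4 Conclusions

For two periodic inputs and exact data, the fuzzy interpolant uses a random sample as well as any method can, and its worst-case error is determined by (2). The eigenvalue asymptotics of the kernel give the correct constant only when the concepts are narrow enough. For wider concepts, rare holes increase the error.

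We have not treated the square, where boundary layers add a further effect. We also do not know the smallest $r$ for which $\tau_c(r)>0$.

## Appendix A

This Appendix collects deterministic properties of the kernel. Fix $a>0$ and put $|f|^2=a\|f\|^2+\Lambda(f)$, with inner product $\langle\cdot,\cdot\rangle$.

For $s\in\mathbb N_0^2$, let $f_s$ be the part of $f$ with frequencies $\lfloor2^{s_l-1}\rfloor\le|k_l|<2^{s_l}$. For integer vectors $|\cdot|$ is the $\ell^1$ norm. With $y_s=V2^{|s|}$,

$$\|f_s\|^2\lesssim(1+y_s)^{-2r}|f_s|^2,\qquad V\|f_s\|_\infty^2\lesssim y_s(1+y_s)^{-2r}|f_s|^2. \tag{5}$$

The embedding $H^{1/2-1/q}\subset L^q$, applied in each variable, gives

$$\|f\|_q\lesssim V^{1/q-1/2}|f|,\qquad q=4,6. \tag{6}$$

Write $\|f\|_\sharp=\sqrt V\max_s\|f_s\|_\infty$.

Let $\mathcal P$ be the space of real trigonometric polynomials with $f_s=0$ for $|s|>A_0L$. The constant $A_0$ is so large that $\sum1/(\mu w_k)$, taken over the omitted frequencies, tends to zero. The dimension of $\mathcal P$ is $N^{O(1)}$.

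We identify quadratic forms on $\mathcal P$ with operators through $Z(f)=\langle f,Zf\rangle$. Let $\varphi_x\in\mathcal P$ represent evaluation at $x$, and let $\Phi_x=\varphi_x\otimes\varphi_x$. By Proposition 1, $|\varphi_x|^2=(a^{p-1}+o(1))N$. For $H\ge0$ define

$$T(H)=\frac1N\int H(\varphi_x)\,\Phi_x\,dx .$$

**Lemma 1.** *There are families $\mathcal W_\ell$, $\ell\ge0$, of positive semidefinite forms, $N^{O(1)}$ in total, with $\operatorname{tr}W\lesssim1$ and $\|W\|\lesssim2^{-\ell/5}$ for $W\in\mathcal W_\ell$, and there is a positive linear map $T'$, such that for $H\ge0$ and $f,g\in\mathcal P$:*

*a. $\|T'(I)\|\lesssim1$, $\|T'(H)\|\lesssim L^{-2}\operatorname{tr}H$, and*

$$\|T(H)\|^{1/2}\le\|T'(H)\|^{1/2}+C\sum_{\ell\le(\log L)^2}(1+\ell)^3\max_{W\in\mathcal W_\ell}\Big(\frac{\operatorname{tr}WH}L\Big)^{1/2};$$

*b. $\|T(H)\|\lesssim L^{-1}(\|H\|\operatorname{tr}H)^{1/2}$;*

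*c. $V\|fg\|^2\lesssim|f|^2|g|\,\|g\|_\sharp$ and $V\|f_{s'}g_s\|^2\lesssim2^{-|s-s'|/2}|f|^2|g|^2$.*

**Proof.** Write $H=\sum_\alpha g_\alpha\otimes g_\alpha$ and regard $\mathbf g=(g_\alpha)$ as a vector-valued function, with pointwise squared length $\mathbf g^2$. Then $T(H)(f)=\|f\mathbf g\|^2/N$.

Let $K_q(x)=\prod_l2^{q_l}(1+2^{q_l}\mathrm{dist}(x_l,\mathbb Z))^{-2}$. We claim that

$$\|(f_{s'}\mathbf g_s)_{s''}\|^2\lesssim\|f_{s'}\|^2\max_z\,(K_q*\mathbf g_s^2)(z)\qquad\text{for }q=s'\text{ and for }q=s''. \tag{7}$$

For $q=s'$, a de la Vallée Poussin kernel bounded by $CK_{s'}$ reproduces $f_{s'}^2$. This bounds even $\|f_{s'}\mathbf g_s\|^2$. For $q=s''$, take a Fejér kernel $0\le J\lesssim K_{s''}$ with $\hat J\ge1/4$ on the block $s''$. The left side of (7) is then at most

$$4\iint J(x-y)f_{s'}(x)f_{s'}(y)\,\mathbf g_s(x)\cdot\mathbf g_s(y)\le4\iint J(x-y)f_{s'}(x)^2\,\mathbf g_s^2(y).$$

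This proves (7). At the cost of a constant, $z$ can be restricted to the grid of mesh $(2^{-q_1},2^{-q_2})$.

Consider the forms $W(g)=V(1+y_{s'})^{-2r}(K_q*g_s^2)(z)$. By (5), $\operatorname{tr}W\lesssim1$, and clearly $W(g)\lesssim\|g\|_\sharp^2$. In each variable we may use either the supremum of $K_q$ or Nikolskii's inequality. This gives $K_q*g_s^2\lesssim2^{|q\wedge s|}\|g_s\|^2$, where $\wedge$ is the coordinatewise minimum. Put $d'=s'-s$ and $d''=s''-s$. By (5),

$$\|W\|\lesssim2^{-|d'|/2}\quad(q=s'),\qquad\|W\|\lesssim2^{-|d''_-|}\quad(q=s'').$$

The first bound gives the second half of (c).

The left side of (7) vanishes unless $|d''_+|\le|d'|+2$. In that case $\ell:=|d'|+|d''|\le2|d'|+|d''_-|+2$, so one choice of $q$ gives $\|W\|\lesssim2^{-\ell/5}$. Put the forms with this choice in $\mathcal W_\ell$.

Now $f\mathbf g=\sum_{d',d''}M_{d',d''}$, where $M_{d',d''}=\sum_s(f_{s+d'}\mathbf g_s)_{s+d''}$ is an orthogonal sum. Hence

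$$N^{-1}\|M_{d',d''}\|^2\lesssim L^{-1}|f|^2\max_{W\in\mathcal W_\ell}\operatorname{tr}WH .$$

There are $O((1+\ell)^3)$ pairs $(d',d'')$ at level $\ell$. Sum over them, using $\operatorname{tr}WH\lesssim2^{-\ell/10}(\|H\|\operatorname{tr}H)^{1/2}$ or $W(g)\lesssim2^{-\ell/10}|g|\,\|g\|_\sharp$. This proves (b) and the first half of (c).

Finally, let $T'(H)(f)=N^{-1}\|\sum_{\ell>(\log L)^2}M_{d',d''}\|^2$. The displayed inequality in (a) is the triangle inequality, and the bound by $L^{-2}\operatorname{tr}H$ follows from $\|W\|\lesssim2^{-\ell/5}$. The triangle inequality also gives $\|T'(I)\|^{1/2}\le\|T(I)\|^{1/2}+C(\log L)^8/\sqrt L\lesssim1$. $\square$

The next Lemma is a quantitative profile decomposition, in the spirit of [6].

**Lemma 2.** *There is a set $\mathcal S\subset\mathcal P$ of $N^{1+o(1)}$ functions, each with spectrum in $\{|k_1|\ge N^{1/4}\}$ or in $\{|k_2|\ge N^{1/4}\}$, and with $\max_{v\in\mathcal S}\|v\|_\infty=o(\sqrt N)$, which has the following property. For each $\gamma>0$ there is $m_0$ such that, for large $N$, every $\psi\in\mathcal P$ with $|\psi|\le1$ can be written as $\psi=v+g$, where $v=v_1+\dots+v_m$, $0\le m\le m_0$, $v_i\in\mathcal S$, and*

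$$\sum_i|v_i|^2\le2,\qquad|\langle v_i,v_j\rangle|+\sqrt V\|v_iv_j\|\le L^{-2}\quad(i\ne j), \tag{8}$$

$$|g|\le3,\quad\langle g,v\rangle\ge-L^{-1},\quad V\|vg\|^2\le L^{-1/8},\quad V\|g\|_4^4\le\frac\gamma{m+1}. \tag{9}$$

**Proof.** An *atom* is the element $e\in\mathcal P$ with $\langle f,e\rangle=c_0\sqrt Vf_s(z)$, where $L^{-A_1}\le y_s\le L^{A_1}$ and $z$ lies on the grid of mesh $(2^{-s_1-4},2^{-s_2-4})$. By (5) and Bernstein's inequality, the constants $c_0,A_1$ can be chosen so that

$$|e|\le1,\qquad\|e\|_\infty\lesssim V^{-1/2},\qquad\|f\|_\sharp\lesssim\max_e|\langle f,e\rangle|+|f|/L .$$

There are at most $NL^{O(1)}$ atoms.

Call $e,e'$ *adjacent* if $e=e'$ or $|\langle e,e'\rangle|+\sqrt V\|ee'\|\ge L^{-3}$. The grids integrate squares of functions in their block exactly, so $\sum_{e'}(\langle e,e'\rangle^2+V\|ee'\|^2)\le L^{O(1)}$. Each atom therefore has $L^{O(1)}$ neighbors. By Lemma 1(c), the blocks of adjacent atoms are at distance $O(\log L)$.

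Put $\delta=L^{-1/4}$. Let $\mathcal S$ consist of the sums $\delta\sum_{i\le n}\pm e_i$ with $n\le\sqrt L$ whose atoms form a connected set; repetitions are allowed. Then $|\mathcal S|\le NL^{O(\sqrt L)}=N^{1+o(1)}$, and $\|v\|_\infty\lesssim L^{-1/4}\sqrt N$ on $\mathcal S$. The blocks in one such sum are within distance $o(L)$ of each other, which gives the claim on the spectrum.

Given $\psi$, minimize $|\psi-\delta\sum_{i\le n}\pm e_i|^2+\delta^2n$ over all lists of signed atoms, and let $g_0$ be the residual. Optimality has three consequences:

- Comparison with the empty list gives $n\le\sqrt L$ and $|g_0|\le1$.
- Appending an atom shows that $|\langle g_0,e\rangle|\le\delta$ for all $e$. Hence $\|g_0\|_\sharp\lesssim\delta$.
- Removing an atom shows that $\langle g_0,\pm e_i\rangle\ge0$ for each signed atom in the list.

Split the list into connected components, with sums $v_1,v_2,\dots$ in order of decreasing norm, followed by zeros. The quantities $|\langle v_i,v_j\rangle|+\sqrt V\|v_iv_j\|$, $i\ne j$, add up to at most $(\delta n)^2L^{-3}\le L^{-5/2}$. Also $|\sum_iv_i|\le|\psi|$. So (8) holds for the whole sequence.

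Fix $\gamma'>0$. Because the harmonic series diverges, the first $m$ with $(m+1)|v_{m+1}|^2\le\gamma'$ is bounded in terms of $\gamma'$. Put $g=g_0+\sum_{i>m}v_i$. By (6) and Lemma 1(c),

$$V\|g\|_4^4\lesssim\sum_{i>m}|v_i|^4+o(1)\lesssim\frac{\gamma'}{m+1},\qquad V\|vg\|^2\lesssim L^{-1/4}.$$

The first two conditions of (9) follow from the bounds already obtained. Take $\gamma'$ to be a small multiple of $\gamma$. $\square$

**Lemma 3.** *Uniformly over $v\in\mathcal S$ and $\nu:\mathbb T^2\to[0,1]$ with $\mathrm{Ent}(\nu)\le V$,*

$$\Lambda(v)+c\int\nu v^2\ge(\kappa(c)-o(1))\|v\|^2 .$$

**Proof.** By symmetry, assume that $v$ has spectrum in $|k_1|\ge N^{1/4}$. Fix $\chi_1,\chi_2\in C_c^\infty(\mathbb R)$, each supported in an interval of length less than one, whose periodized squares add up to one. Put $F_l(y,x_2)=\sqrt V\chi_l(Vy)v(Vy,x_2)$. Restrict $\nu$ to the corresponding strip, rescale it, and extend it by $1$. The result has entropy at most one, so

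$$\kappa(c)\|v\|^2\le\mathcal D(F_1)+\mathcal D(F_2)+c\int\nu v^2 .$$

With $\tilde v=(1-\tau^2\partial_2^2)^{r/2}v$, we have $\mathcal D(F_l)=\mu\tau^{2r}\||\partial_1|^r(\chi_l\tilde v)\|^2$. For $|\omega|\ge1$,

$$\big||\xi|^r-|\omega|^r\big|\lesssim|\omega|^{r-1}(1+|\xi-\omega|)^{r+1}.$$

Since $\hat\chi_l$ decays rapidly, Schur's test shows that $|\partial_1|^r(\chi_l\tilde v)-\chi_l|\partial_1|^r\tilde v$ has norm $\lesssim N^{-1/4}\||\partial_1|^r\tilde v\|$. Thus $\mathcal D(F_1)+\mathcal D(F_2)\le(1+o(1))\Lambda(v)$. $\square$

## Appendix B

This Appendix proves Theorem 2. Fix $0<E<E_\infty$ and choose $c\in(0,1)$ with $E<\min\{b(c),\kappa(c)\}$. Use Appendix A with $a=c-E$. The inequality $E<b(c)$ means $a^{p-1}<1/c$, so we can choose $\sigma>0$ with

$$\sigma+a^{p-1}<1/c. \tag{10}$$

Implied constants below do not depend on the small parameters $\varepsilon$, $\zeta$ and $\gamma$.

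Fix $0<\varepsilon<1$ and put $\varrho=\varepsilon^2/L$. Starting from $Z_0=I$, define

$$R_t=Z_t^{-1},\quad z_t(x)=\frac{R_t(\varphi_x)}N,\quad\theta_t(x)=\min\Big\{c,\frac1{\sigma+z_t(x)}\Big\},\quad D_t=\int\theta_t(x)\Phi_x\,dx,$$

$$Z_t'=Z_{t-1}+\frac{\Phi_{x_t}}{\sigma N},\qquad Z_t=Z_t'-\frac{D_{t-1}-\varepsilon I}N+P_t. \tag{11}$$

Here $P_t\ge0$ raises to $\varrho$ the eigenvalues that would otherwise be smaller. Thus $Z_t\ge\varrho I$ and $R_tP_tR_t=P_t/\varrho^2$.

Since $\|D_t\|\lesssim1$, we have $Z_t\ge(1-C/(N\varrho))Z_{t-1}$, and so $\theta_t\ge(1-C/(N\varrho))\theta_{t-1}$. For large $N$ this gives

$$D_{t-1}\le D_t+\tfrac\varepsilon2I. \tag{12}$$

We use the following form of the matrix martingale inequality [20], where $\mathrm E_{t-1}$ is conditional expectation given the past. Let $Y_t\ge0$ be bounded adapted $d\times d$ matrices, and let $\vartheta,y>0$. With probability at least $1-de^{-y}$, for all $n$,

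$$\sum_{t\le n}(\mathrm E_{t-1}Y_t-Y_t)\le\frac\vartheta2\sum_{t\le n}\mathrm E_{t-1}Y_t^2+\frac y\vartheta I. \tag{13}$$

Indeed $\log\mathrm Ee^{-\vartheta Y}\le-\vartheta\mathrm EY+\vartheta^2\mathrm EY^2/2$, so Lieb's theorem makes the corresponding trace exponential a supermartingale.

**Lemma 4.** *Let $P=\sum_{t\le N}P_t$ and $Q=N^{-1}\sum_{t<N}R_t^2$. With high probability,*

$$\|P\|\lesssim\varepsilon,\qquad\|T'(Q)\|\lesssim\varepsilon^{-4},\qquad\operatorname{tr}WQ\lesssim\varepsilon^{-6}(1+2^{-\ell/10}L^2)\quad\text{for all }\ell\text{ and }W\in\mathcal W_\ell .$$

**Proof.** Put $X_t=\theta_{t-1}(x_t)R_{t-1}\Phi_{x_t}R_{t-1}/N$ and $\bar X_t=\mathrm E_{t-1}X_t=R_{t-1}D_{t-1}R_{t-1}/N$. The Sherman–Morrison formula gives $(Z_t')^{-1}\le R_{t-1}-X_t$. In particular $\operatorname{tr}X_t=\|X_t\|\le1/\varrho$.

Convexity of the inverse gives $(Z_t')^{-1}\ge R_t-R_t(Z_t'-Z_t)R_t$. Combining this with (12),

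$$R_t+\frac{P_t}{\varrho^2}+\frac\varepsilon{2N}R_t^2\le R_{t-1}-X_t+\bar X_{t+1}.$$

Sum over $t$ and use $\bar X_{N+1}\le R_N$ to obtain

$$\varrho^{-2}P+\tfrac\varepsilon2Q\le2I+\sum_{t\le N}(\bar X_t-X_t).$$

Let $\Psi$ be a positive linear map with $\mathrm E_{t-1}\Psi(X_t)^2\le\omega\Psi(R_{t-1}^2)/N$. Apply (13) with $\vartheta=\varepsilon/(2\omega)$ and $y$ a large multiple of $L$. Outside an event of arbitrarily small polynomial probability,

$$\varrho^{-2}\Psi(P)+\tfrac\varepsilon4\Psi(Q)\le2\Psi(I)+C\omega L\varepsilon^{-1}I .$$

The three claims follow from three choices of $\Psi$ and a union bound:

- For the identity, $\omega\lesssim1/\varrho$.
- For $\Psi=T'$, Lemma 1(a) gives $\omega\lesssim1/(\varrho L^2)$.
- For $\Psi=\operatorname{tr}(W\,\cdot)$, put $H=R_{t-1}WR_{t-1}$. Then $\mathrm E_{t-1}\Psi(X_t)^2\le\operatorname{tr}(HT(H))/N$, so Lemma 1(b) gives $\omega\lesssim2^{-\ell/10}/(L\varrho^2)$. $\square$

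The next Lemma is the only place where $E<\kappa(c)$ is used.

**Lemma 5.** *For every fixed $0<\zeta<1$, with high probability, for all $t\le N$, all $x\in\mathbb T^2$ and all $W\in\bigcup_\ell\mathcal W_\ell$,*

$$\operatorname{tr}W(Z_t+\zeta I)^{-1}\lesssim1,\qquad(Z_t+\zeta I)^{-1}(\varphi_x)\le|\varphi_x|^2 .$$

**Proof.** For a bounded predictable sequence of functions $q_i$, write

$$\mathcal M_t[q]=\frac1N\sum_{i=0}^{t-1}\Big(\theta_i(x_{i+1})q_i(x_{i+1})-\int\theta_iq_i\Big).$$

*Step 1: one hole.* Put $M=\sqrt{\log L}$, and $\bar v=\min\{v^2,M/V\}$ for $v\in\mathcal S$. We claim that, for some constant $0<\eta<1$, with high probability

$$|v|^2+\mathcal M_t[\bar v]\ge\eta|v|^2\qquad\text{for all }v\in\mathcal S,\ t\le N. \tag{14}$$

For $v\ne0$, choose $\vartheta>0$ so that $\nu=e^{-\vartheta cv^2}$ has $\mathrm{Ent}(\nu)=(1+\eta)V$. The function $e^{-y}-1+y$ increases for $y\ge0$, and $\theta_i\bar v\le cv^2$. So each increment of $-\vartheta N\mathcal M_t[\bar v]$ has conditional exponential moment at most $\exp\int(\nu-1+\vartheta cv^2)$. The maximal inequality gives

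$$\Pr\Big\{\min_t\mathcal M_t[\bar v]<-c\int(1-\nu)v^2\Big\}\le e^{-N\,\mathrm{Ent}(\nu)}=N^{-1-\eta}.$$

Since $|\mathcal S|=N^{1+o(1)}$, with high probability none of these events occurs.

The density $\nu'=(\nu+\eta)/(1+\eta)$ has entropy at most $V$, by convexity, and $\nu\ge\nu'-\eta$. Therefore

$$|v|^2-c\int(1-\nu)v^2\ge\Lambda(v)+c\int\nu'v^2-(E+c\eta)\|v\|^2 .$$

The sum of the first two terms on the right is at least $\Lambda(v)$. By Lemma 3 it is also at least $(\kappa(c)-o(1))\|v\|^2$. As $\kappa(c)>E$, (14) follows for small $\eta$.

*Step 2: constrained minima.* Let $\mathcal C\subset\mathcal P$ be a fixed nonempty compact convex set, and let $\psi_t$ minimize $Z_t$ on $\mathcal C$. For $\psi\in\mathcal C$,

$$Z_{t-1}(\psi)\ge Z_{t-1}(\psi_{t-1})+Z_{t-1}(\psi-\psi_{t-1})\ge Z_{t-1}(\psi_{t-1})+\frac{(\psi-\psi_{t-1})(x_t)^2}{Nz_{t-1}(x_t)} .$$

Add $\psi(x_t)^2/(\sigma N)$ and minimize over the value $\psi(x_t)$. With (11) and (12), this gives

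$$Z_t(\psi_t)\ge Z_{t-1}(\psi_{t-1})+\frac{\theta_{t-1}(x_t)\psi_{t-1}(x_t)^2}N-\frac{D_t(\psi_t)}N .$$

Summing,

$$\min_{\mathcal C}Z_t\ge\min_{\mathcal C}|\psi|^2+\mathcal M_t[\psi_\cdot^2]-C|\psi_t|^2/N. \tag{15}$$

*Step 3: choice of the convex sets.* Let $\mathcal U$ be a symmetric set of $N^{O(1)}$ unit vectors. We require that it contain an eigenbasis of each $W$, and approximate every $\varphi_x/|\varphi_x|$ within $o(1)$ by vectors of that same form.

Fix $\gamma>0$. Take $v_1,\dots,v_m\in\mathcal S$ with $m\le m_0$ satisfying (8), a vector $u\in\mathcal U$, and $\alpha\in[0,3]\cap L^{-1}\mathbb Z$. Put $v=\sum v_i$ and

$$\mathcal C=\{v+g:\ g\text{ satisfies (9)},\ \langle g,u\rangle\ge\alpha\}.$$

This set is compact and convex, and on it $|\psi|^2\ge\sum_i|v_i|^2+\alpha^2-o(1)$. For given $m$ there are at most $N^{A_2(m+1)}$ such sets, where $A_2$ does not depend on $\gamma$.

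Put $q=\sum_i\bar v_i$. For $\psi=v+g\in\mathcal C$,

$$\psi^2-q=g^2+\sum_i(v_i^2-M/V)_++\Big(2vg+\sum_{i\ne j}v_iv_j\Big).$$

By (6), (8) and (9), for large $N$,

$$V\|(\psi^2-q)_+\|^2\lesssim\frac\gamma{m+1},\qquad V\|(\psi^2-q)_-\|^2\lesssim L^{-1/8},\qquad(\psi^2-q)_-\le\frac{mM}V .$$

For the positive part, use the scalar case of (13) with $y=(A_2+1)(m+1)L$ and the best $\vartheta$. With high probability, for all $\mathcal C$ and $t$,

$$\mathcal M_t[(\psi_\cdot^2-q)_+]\ge-C\sqrt\gamma .$$

For the negative part, recall that $\mathrm Ee^{\vartheta(Y-\mathrm EY)}\le\exp(\vartheta^2e^{\vartheta Y_0}\mathrm EY^2)$ when $0\le Y\le Y_0$. Take $\vartheta=AV$, with $A$ an arbitrary constant. Since $e^{AmM}=L^{o(1)}$, the $N$ steps contribute only $e^{o(L)}$. Thus

$$\Pr\Big\{\max_t\mathcal M_t[(\psi_\cdot^2-q)_-]>\gamma\Big\}\le N^{-A\gamma+o(1)} .$$

For large $A$ this also permits a union bound over all $\mathcal C$.

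*Step 4: conclusion.* Choose $\gamma$ small in terms of $\zeta$, and combine Steps 1–3 with Lemma 2. With high probability, for all $t$, all unit $\psi$ and all $u\in\mathcal U$,

$$Z_t(\psi)\ge\eta|v|^2+\langle\psi-v,u\rangle^2-\zeta/2,$$

where $v$ is the first part of the decomposition of $\psi$. In particular $Z_t+\zeta I\ge(\eta/2)\,u\otimes u$, that is, $(Z_t+\zeta I)^{-1}(u)\le2/\eta$. Since $\operatorname{tr}W\lesssim1$, the first claim follows.

If $u=\varphi_x/|\varphi_x|$, then $\langle v,u\rangle=v(x)/|\varphi_x|=o(1)$. Hence $Z_t+\zeta I\ge\Phi_x/|\varphi_x|^2$, and the remaining slack extends this to every $x$. This is the second claim. $\square$

**Proof of Theorem 2.** Work on the events of Lemmas 4 and 5. Put $U_t=R_t-(Z_t+\zeta I)^{-1}\ge0$ and $U=N^{-1}\sum_{t<N}U_t$. By (10) and Lemma 5, $\sigma+z_t(x)\le1/c+U_t(\varphi_x)/N$. Hence $\theta_t(x)\ge c-c^2U_t(\varphi_x)/N$, and

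$$\frac1N\sum_{t<N}D_t(f)\ge c\|f\|^2-\|T(U)\|\,|f|^2. \tag{16}$$

We now bound $T(U)$ through Lemma 1(a). First, $U\le\zeta Q$, so $\|T'(U)\|\lesssim\zeta\varepsilon^{-4}$.

Next, for $W\in\mathcal W_\ell$ there are two bounds on $\operatorname{tr}WU$. From $U_t\le(\zeta/\varrho)(Z_t+\zeta I)^{-1}$ we get $\operatorname{tr}WU\lesssim\zeta L\varepsilon^{-2}$. From $U_t\le R_t$ and the Cauchy–Schwarz inequality we get

$$\operatorname{tr}WU\lesssim(\operatorname{tr}WQ)^{1/2}\lesssim\varepsilon^{-3}(1+2^{-\ell/20}L).$$

It follows that

$$\|T(U)\|^{1/2}\lesssim\varepsilon^{-2}\sum_{\ell\ge0}(1+\ell)^3\min\{\zeta,2^{-\ell/20}\}^{1/2}+o(1).$$

The series tends to zero with $\zeta$. Choose $\zeta$ so that $\|T(U)\|\le\varepsilon$ for large $N$.

Sum (11) over $t$ and use $Z_N\ge0$, (16) and $\|P\|\lesssim\varepsilon$. For all $f\in\mathcal P$,

$$\Lambda(f)+\frac1{\sigma N}\sum_if(x_i)^2\ge E\|f\|^2-C\varepsilon|f|^2 .$$

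A general $f\in\mathcal H_G$ differs from its truncation in $\mathcal P$ by a function whose squared supremum is $o(1)\Lambda(f)$. Since $\varepsilon>0$ and $E<E_\infty$ are arbitrary, (3) follows, with $\sigma/2$ in place of $\sigma$. $\square$

## Appendix C

This Appendix proves the matching lower bound. Use Appendix A with $a=1$, and let $X$ be a Poisson process of intensity $N$ on $\mathbb T^2$. We use three standard facts [12]:

- the Mecke formula, $\mathrm E\sum_{x\in X}F(x,X)=N\int\mathrm EF(x,X\cup\{x\})\,dx$;
- the Poincaré inequality, $\operatorname{Var}F\le N\int\mathrm E(F(X\cup\{y\})-F(X))^2dy$;
- Harris' inequality, by which an increasing event and a decreasing event are negatively correlated.

Let $\mathcal N(X)$ be the subspace of $\mathcal P$ that vanishes on $X$. Fix $0<E<E'$, and consider the increasing event

$$\mathcal A=\{\Lambda(f)\ge E'\|f\|^2\text{ for all }f\in\mathcal N(X)\}.$$

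For $u>0$, and on $\mathcal A$ for $u>-E'$, define

$$k_u(x)=N^{-1}\max\{f(x)^2:\ f\in\mathcal N(X),\ \Lambda(f)+u\|f\|^2\le1\}.$$

Its law does not depend on $x$.

**Lemma 6.** *If $E'>E_*$, then $\Pr(\mathcal A)\to0$. Otherwise, let $c$ be the larger root of $b(c)=E$. Then $\Pr(\mathcal A,\ |k_{-E}(x)-1/c|>\eta)\to0$ for every $\eta>0$.*

**Proof.** In this proof, operators on $\mathcal P$ refer to the $L^2$ inner product, and $\delta_x$ represents evaluation at $x$. For $u,\sigma>0$ put

$$\Gamma=\Big(u+\Lambda+\frac1{\sigma N}\sum_{x\in X}\delta_x\otimes\delta_x\Big)^{-1},\quad z(x)=\frac{\Gamma(x,x)}N,\quad\bar z=\mathrm Ez(x),\quad\bar c=\frac1{\sigma+\bar z}.$$

Adding a point $y$ changes $z(x)$ by at most $\Gamma(x,y)^2/(\sigma N^2)$. Also $|\Gamma(x,\cdot)|^2\lesssim N$. The Poincaré inequality and (6) therefore give $\operatorname{Var}z(x)\lesssim1/L$.

The Mecke and Sherman–Morrison formulas give

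$$(u+\Lambda)\,\mathrm E\Gamma+\mathrm E\int\frac{\delta_x\otimes\Gamma\delta_x}{\sigma+z(x)}\,dx=I .$$

Multiply by $(u+\bar c+\Lambda)^{-1}$, take traces, and use $\int\delta_x\otimes\delta_x\,dx=I$. Both $\|\Gamma\delta_x\|$ and $\|(u+\bar c+\Lambda)^{-1}\delta_x\|$ are $O(\sqrt N)$. So Proposition 1 yields $\bar z=(u+\bar c)^{p-1}+o(1)$.

Consequently $\bar c$ converges to the root of $\sigma c+c(u+c)^{p-1}=1$, which is unique because the left side is increasing. As $\sigma\to0$, this root tends to the solution $c(u)>1$ of $b(c)=-u$.

Let $\Gamma_0\le\Gamma$ be the limit of $\Gamma$ as $\sigma\to0$, so that $k_u(x)=\Gamma_0(x,x)/N$. We have

$$\operatorname{tr}(u+\Lambda)\Gamma_0=\dim\mathcal N(X)\ge\dim\mathcal P-|X|,\qquad\mathrm E\operatorname{tr}(u+\Lambda)\Gamma=\dim\mathcal P-N\,\mathrm E\frac{z(x)}{\sigma+z(x)} .$$

Subtracting gives $0\le\mathrm E(z(x)-k_u(x))\le\sigma\bar c/u+o(1)$. Hence $k_u(x)\to1/c(u)$ in probability, for every $u>0$.

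By a diagonal argument, there are events of probability tending to one along which this convergence holds for all positive rational $u$. On $\mathcal A$, the map $u\mapsto k_u(x)$ is the Stieltjes transform of a positive measure on $[E',\infty)$, and $k_1(x)\lesssim1$. These maps form a normal family on $\mathbb C\setminus(-\infty,-E']$.

Suppose that $\Pr(\mathcal A)\not\to0$. By Vitali's theorem, $1/c(u)$ extends analytically and is positive on $(-E',\infty)$, and the convergence extends to this interval. The identity $b(c(u))=-u$ persists there. This forces $E'\le E_*$. By continuity, $c(u)$ stays on the branch $c>c_*$. Now take $u=-E$. $\square$

**Lemma 7.** *Let $E'>E_\infty$ and $0<\varepsilon<1$. With high probability, some $f\in\mathcal H_G$ with $\Lambda(f)<E'\|f\|^2$ vanishes on a Poisson process of intensity $(1-\varepsilon)N$.*

**Proof.** Obtain this process by deleting each point of $X$ independently with probability $\varepsilon$. Outside $\mathcal A$ there is nothing to prove. By Lemma 6 we may therefore assume $E_\infty<E<E'\le E_*$. Let $c$ be as in that Lemma. Since $b(c)=E>E_\infty$, we have $\kappa(c)<E$.

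Choose an admissible pair $F,\nu$ and a number $0<\eta<1/(2c)$ such that

$$\mathrm{Ent}(\nu)<1,\qquad\mathcal D(F)+\frac{\int\nu F^2+\eta}{1/c-2\eta}<E. \tag{17}$$

We may assume that $\nu$ is bounded away from zero, and that $F$ and $1-\nu$ are supported in a strip of finite width $w$.

Place $\lfloor1/(wV)\rfloor$ disjoint strips $S_i$ of width $wV$ on the torus. Let $f_i$ be the translate of $V^{-1/2}F(x_1/V,x_2)$ that is supported in $S_i$. Then $\|f_i\|=1$, and $\Lambda(f_i)\to\mathcal D(F)$ by convergence of Riemann sums.

*Step 1: there are many holes.* The events

$$\Omega_i=\Big\{\frac1N\sum_{x\in X}f_i(x)^2\le\int\nu F^2+\eta,\quad|X\cap S_i|\le2wL\Big\}$$

are decreasing and independent. Multiply the intensity on $S_i$ by the rescaled $\nu$. Under the new law, $\Omega_i$ holds with high probability, and the log-likelihood ratio has mean at most $\mathrm{Ent}(\nu)L$ and variance $O(L)$. Hence $\Pr(\Omega_i)\ge N^{-\mathrm{Ent}(\nu)-o(1)}$. The number of holes that occur is binomial, with mean at least $N^{\eta_1}$ for some $\eta_1>0$.

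*Step 2: most holes have a typical exterior.* Let $\mathcal A_i$ be the event that $\mathcal A$ holds and $k_{-E}\ge1/c-\eta$ outside a fraction $\varepsilon_N$ of $S_i$. By Lemma 6 and Markov's inequality, we can choose $\varepsilon_N\to0$ so that $\Pr(\mathcal A\setminus\mathcal A_i)\to0$.

Call the exterior $X^i=X\setminus S_i$ *admissible* if $\Pr(\mathcal A_i\mid X^i)>0$. Harris' inequality, conditionally on $X^i$, gives

$$\Pr(\mathcal A,\ \Omega_i,\ X^i\text{ not admissible})\le\Pr(\Omega_i)\Pr(\mathcal A\setminus\mathcal A_i). \tag{18}$$

*Step 3: a trial function.* Fix $\eta_2>0$. Let $\mathcal B_i$ be the event that, after at most $\eta_2L$ points are removed from $X\cap S_i$, some $f\in\mathcal H_G$ with $\Lambda(f)<E\|f\|^2$ vanishes on the remaining points of $X$. We claim that, for large $N$ and admissible $X^i$,

$$\Pr(\Omega_i\setminus\mathcal B_i\mid X^i)\le N^{-2}. \tag{19}$$

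Choose a finite set $Y\subset S_i$ with $X^i\cup Y\in\mathcal A_i$. On $\mathcal N=\mathcal N(X^i\cup Y)$, the form $q(g)=\Lambda(g)-E\|g\|^2$ is comparable to $|g|^2$.

A scaled Dirichlet kernel in $x_1$ gives $\chi\in\mathcal P$ with $|\chi|\lesssim1$ and $\chi^2\ge1/V$ on $S_i$. Evaluate Lemma 1(b) at $\chi$. For any $q$-orthonormal $g_1,\dots,g_n\in\mathcal N$ we obtain

$$\sum_{\alpha\le n}\int_{S_i}g_\alpha^2\lesssim\sqrt n. \tag{20}$$

Let $\mathcal N_0\subset\mathcal N$ be the subspace $q$-orthogonal to $f_i$ and to the top $\lceil L\rceil$ eigenvectors of $g\mapsto\int_{S_i}g^2$ relative to $q$. By (20), $\int_{S_i}g^2\lesssim q(g)/\sqrt L$ on $\mathcal N_0$.

Condition on $|X\cap S_i|=n\le2wL$, and reveal these independent uniform points one at a time, accepting some of them. At each step, let $g\in\mathcal N_0$ minimize $q$ subject to $f_i+g=0$ at the accepted points. Let $k'$ be defined like $k_{-E}$, using the functions of $\mathcal N_0$ that vanish at the accepted points. Accept the next point $x$ if

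$$k'(x)\ge1/c-2\eta\qquad\text{and}\qquad Vg(x)^2\le L^{-1/4}.$$

Acceptance increases $q(g)$ by exactly $(f_i+g)(x)^2/(Nk'(x))\lesssim1/L$. So $q(g)\lesssim1$ throughout, and the average of $Vg^2$ over $S_i$ is $O(L^{-1/2})$.

The subspace defining $k'$ has codimension $O(L)$ in $\mathcal N$. By (20), the average of $k_{-E}-k'\ge0$ over $S_i$ is also $O(L^{-1/2})$, where $k_{-E}$ refers to $X^i\cup Y$. Each point is therefore rejected with conditional probability $o(1)$, uniformly. More than $\eta_2L$ rejections have probability at most $2^{2wL}o(1)^{\eta_2L}\le N^{-2}$.

The final function $f_i+g$ vanishes on $X^i$ and at all accepted points. On $\Omega_i$, by (17),

$$q(f_i+g)=q(f_i)+q(g)\le\mathcal D(F)-E+\frac{\int\nu F^2+\eta}{1/c-2\eta}+o(1)<0 .$$

This proves (19).

*Step 4: deletion.* Combine Step 1, (18), (19) and Markov's inequality. With high probability, either $\mathcal A$ fails, or $\mathcal B_i$ holds for at least $N^{\eta_1}/2$ indices. For each such index, all the points to be removed are deleted with probability at least $\varepsilon^{\eta_2L}$, independently across strips. Choose $\eta_2$ with $\eta_2\log(1/\varepsilon)<\eta_1$. Then this happens for some strip with high probability. $\square$

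**Proof of Theorem 1.** Theorem 2 gives $e_N^2\le\mu_N/E$ with high probability, for every $0<E<E_\infty$.

Let $E'>E_\infty$ and $0<\varepsilon<1/2$. With high probability, the process in Lemma 7 has at least $N'=\lfloor(1-2\varepsilon)N\rfloor$ points. So $e_{N'}^2\ge\mu_N/E'$ with high probability. Every large integer is of the form $N'$, and $\mu_N/\mu_{N'}\to(1-2\varepsilon)^{2r}$. Therefore $\mu_N/e_N^2\to E_\infty$ in probability, and Proposition 1 gives the first limit.

For the fuzzy interpolant, $\mathrm E\|S_N-1\|_G^2\le G(0)/N$. By (1), with high probability and uniformly in $f$,

$$\|f-h_N\|\le\|1/S_N\|_\infty\,e_N\|S_Nf\|_G\le(1+o(1))\,e_N\|f\|_G .$$

No method has worst-case error below $e_N$, so the second limit follows. $\square$

## Appendix D

For Theorem 3 we need an uncertainty principle for the hyperbolic cross. Its proof adapts the periodization argument of Benedicks [3].

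**Lemma 8.** *Fix $\tau>0$. There is $\delta>0$ such that $\int_{S^c}F^2\ge\delta\|F\|^2$ for every $S\subset\mathbb R\times\mathbb T$ of measure at most $8$ and every real $F\in L^2(\mathbb R\times\mathbb T)$ with spectrum in*

$$\{(\xi,k):\ |\xi|(\tau^{-2}+4\pi^2k^2)^{1/2}\le2\pi^2\}.$$

**Proof.** Let $\|F\|=1$ and $\alpha^2=\int_{S^c}F^2$. We may assume $\alpha^2\le1/2$, so that $\|F\|_4\gtrsim1$.

Let $F_j$ be the part of $F$ with $\lfloor2^{j-1}\rfloor\le|k|<2^j$. Its spectrum lies in a rectangle $\mathcal R_j=\{|\xi|\lesssim2^{-j},\ |k|<2^j\}$ of bounded measure. Nikolskii's inequality, used in one variable for each factor, gives $\|F_jF_{j'}\|^2\lesssim2^{-|j-j'|}\|F_j\|^2\|F_{j'}\|^2$. Put $\beta=\sup_j\|F_j\|_\infty$. The Littlewood–Paley inequality gives

$$1\lesssim\|F\|_4^4\lesssim\sum_{j,j'}\|F_jF_{j'}\|^2\lesssim\sum_{l\in\mathbb Z}\min\{2^{-|l|},\beta^2\}\lesssim\beta .$$

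It therefore suffices to show that $\beta\lesssim\sqrt\varepsilon+C_\varepsilon\alpha$ for every small $\varepsilon$.

Fix $j$. Put $n=2^j$ if $2^j\ge1/\varepsilon$, and $n=1$ otherwise. The lattice $16n\mathbb Z\times(n^{-1}\mathbb Z/\mathbb Z)$ has a cell of measure $16$ and dual lattice $\frac\pi{8n}\mathbb Z\times n\mathbb Z$.

Call a dual coset *good* if its elements satisfy $|\xi|\ge\varepsilon^2/n$ and, when $n>1$, also $|k|\ge\varepsilon n$. The other cosets meet $\mathcal R_j$ in measure $O(\varepsilon)$. On a good coset, the spectrum of $F$ satisfies $|k|\lesssim n/\varepsilon^2$ and $|\xi|\lesssim1/(\varepsilon n)$. So the Zak transform of $F$ at this coset is a character times a trigonometric polynomial on the cell, of degree bounded in terms of $\varepsilon$.

By compactness, the $L^2$ norm of such a polynomial is at most $C_\varepsilon$ times its $L^2$ norm on any set filling half the cell. Take the set of points whose lattice orbit misses $S$, and integrate over the good cosets. By Plancherel's theorem, $\hat F$ has norm at most $C_\varepsilon\alpha$ on their union. Hence

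$$\|F_j\|_\infty\lesssim\int_{\mathcal R_j}|\hat F|\lesssim\sqrt\varepsilon+C_\varepsilon\alpha .\qquad\square$$

**Proof of Theorem 3.** The function $\kappa$ is concave, hence continuous for $c>0$, and $b$ has a unique maximum. So $C(r,\tau)=C_0(r)$ if $\kappa(c_*)\ge E_*$, and $C(r,\tau)>C_0(r)$ otherwise.

The form $\mathcal D$ decreases with $\tau$, and therefore so does $\kappa(c_*)$. Take $F$ independent of $x_2$ and supported in a strip of width one, with $\nu=0$ on that strip and $\nu=1$ elsewhere. This shows $\kappa(c_*)\lesssim\tau^{-2r}$ and proves (a). Inequality (4) gives $\tau_c(1)=0$.

Finally, fix $\tau$. Let $F,\nu$ be admissible, with $\mathcal D(F)\le1$. Since $B\ge1$, the part of $F$ with spectrum outside the cross of Lemma 8 has norm at most $2^{-r}$. Since $\|1-\nu\|^2\le2$, the set $\{\nu<1/2\}$ has measure at most $8$. For large $r$, Lemma 8 therefore gives $\int\nu F^2\ge\delta/4$. Hence

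$$\kappa(c_*)\ge\min\{1,c_*\delta/4\}>\frac{c_*}{2r}=E_*$$

for all large $r$, and so $\tau_c(r)\ge\tau$ for all large $r$. $\square$
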